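# OPTIMAL SMOOTHING FOR THE N-POINT CORRELATION FUNCTIONS OF A SPATIAL POINT PATTERN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Higher-order correlation functions are estimated by counting tuples of points in bins. We determine how accurately the $N$-point function at a fixed configuration can be estimated from one realization in a large cube $W\subset\mathbb R^d$. The process is assumed stationary, isotropic and weakly dependent, with bounded product densities. When its polyspectra have a bounded absolute moment of order $\beta\ge0$, we find the minimax mean squared error up to constants, for all $d,N\ge2$, and evaluate it up to logarithms. For $\beta=0$, $d=3$ and points in general position, the rates for $N=2,3,4$ are $|W|^{-2/3}$, $|W|^{-1/2}$ and $|W|^{-1/4}$. They are attained by thresholding a Bessel function of matrix argument. For $N\ge3$, kernel estimators of the product density with one nonrandom bandwidth lose a power of $|W|$ on these classes whenever the minimax risk tends to zero. For Cox processes with a random intensity function we remove the spectral assumption: uniformly consistent estimation is possible if and only if the $N$ points are affinely independent and $(d,N)\ne(2,3)$.

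**Key words and phrases:** Bandwidth selection, Cox process, higher-order properties, minimax risk, spatial point patterns.

## 1. Introduction

Two point patterns can share the same distribution of inter-point distances and still differ in how their triples and quadruples are arranged. In astronomy, the three-point correlation function measures the departure of galaxy clustering from Gaussianity (Peebles (1980)). The four-point function is the first that can distinguish an isotropic distribution in space from its mirror image (Hou, Slepian and Cahn (2023)). These functions are estimated by counting the $N$-tuples whose shape is close to a given configuration (Szapudi and Szalay (1998)), so an amount of smoothing has to be chosen.

For $N=2$, Jang and Loh (2017) obtained a closed-form bandwidth by minimizing an asymptotic mean squared error (MSE), and remarked that their method extends to higher orders. This raises three questions. How small can the MSE be at order $N$? Does a well-chosen bandwidth attain it? What can be estimated when no smoothness is assumed?

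We study these questions for stationary, isotropic, weakly dependent processes with bounded product densities. Under a moment bound on the polyspectra, Theorems 1 and 2 give the minimax MSE for every order and configuration in every dimension $d\ge2$. They also give a closed-form tuning rule that is optimal up to logarithms. Theorem 3 shows that on these classes, for $N\ge3$, no single nonrandom bandwidth attains a minimax rate that tends to zero. Theorem 4 identifies the configurations at which the $N$-point function of a Cox process can be estimated uniformly with no spectral or smoothness assumption. In space these are the pairs, the non-collinear triples and the non-coplanar quadruples. In the plane they are the pairs alone.

Section 1.1 sets out the model and Section 1.2 reviews earlier work. Section 2 derives the minimax MSE. Section 3 evaluates it and compares it with bandwidth selection. Section 4 treats Cox processes, and Section 5 lists what remains open.

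### 1.1. Higher-order properties in spatial point patterns

Let $G$ be the group of motions $\gamma x=y+Ox$ of $\mathbb R^d$, $d\ge2$, with $O\in SO(d)$. We write $dO$ for Haar probability measure. The measure $d\gamma=dy\,dO$ is invariant on both sides. Let $X$ be a point process with $G$-invariant law, product densities $\rho^{(j)}$ and intensity $\lambda=\rho^{(1)}$. It is observed in a cube $W$ of volume $n$.

Fix $N\ge2$ distinct points $v_0=0,v_1,\dots,v_q$, where $q=N-1$. Regard $v=(v_1,\dots,v_q)$ as an element of $\mathbb R^{dq}$, on which rotations act componentwise. With $f(u)=\rho^{(N)}(0,u)$, the quantities of interest are $f(v)$, $g(v)=f(v)/\lambda^N$, and the connected correlation function
$$\zeta(v)=\lambda^{-N}\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\rho^{(|I|)}\big((v_i)_{i\in I}\big).$$
The sum is over partitions of $\{0,\dots,q\}$. For $N=2$, $\zeta$ is the two-point correlation function $\xi=g-1$.

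Put $\langle x\rangle=1+|x|$ and $w(k)=\langle k\rangle^\beta$, with $\beta\ge0$. We use two conditions.

**(C1)** $\lambda\ge1/A$, and $\rho^{(j)}\le A$ for $j\le2N$. For $j\le N$ and $j$-tuples $x,y$ at distance $D$ from each other,
$$|\rho^{(2j)}(x,y)-\rho^{(j)}(x)\rho^{(j)}(y)|\le A\langle D\rangle^{-d-1}.$$

**(C2)** For $2\le j\le N$, $\rho^{(j)}(0,u)=\int e^{ik\cdot u}\,dB_j(k)$ for a complex measure with $\int w\,d|B_j|\le A$.

Let $\mathcal S_\beta(A)$ be the class satisfying both. The $B_j$ are moment versions of the polyspectra (Brillinger (1965)). For $\beta=0$ and large enough $A$, (C2) holds for any log-Gaussian Cox process with continuous covariance and any determinantal process with continuous stationary kernel. This is because Fourier transforms of finite measures form a Banach algebra.

Throughout, $A\ge A_0(d,v,\beta)$ and $n$ is sufficiently large. Positive constants $c,C$ may depend on $d,v,\beta,A$ and on fixed auxiliary functions, but not on $n$ or on the process.

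Let $K\in L^2(\mathbb R^{dq})$ be real and supported in a fixed ball about the origin, and let $W^-$ be $W$ eroded by the radius of that ball. The weighted count of distinct $N$-tuples is
$$\hat f_K=\sum_{x_0,\dots,x_q\in X}^{\neq}H(x),\qquad H(x)=\frac{1\{x_0\in W^-\}}{|W^-|}K(x_1-x_0,\dots,x_q-x_0).$$
Under (C1),
$$\mathsf E\hat f_K=\int Kf,\qquad \mathsf{Var}\,\hat f_K\le \frac{C\|K\|_2^2}{n}.\tag{1.1}$$
To see the variance bound, sort pairs of tuples by the points they share. Disjoint tuples contribute at most $C\|K\|_1^2/n\le C\|K\|_2^2/n$. A pattern with $j\ge1$ shared points contributes at most $A\int H_1H_2$, where $H_1,H_2$ are $j$-point marginals of $|H|$. Once one point is fixed the others range over a bounded set, so $\|H_i\|_2^2\le C\|H\|_2^2\le C\|K\|_2^2/n$. Likewise, $\hat\lambda=X(W)/n$ has MSE at most $C/n$.

### 1.2. Earlier work on smoothing and regularity

Jolivet (1984) and Heinrich and Klein (2014) studied convergence rates and limit laws for kernel estimators of product densities. Mastrilli (2025) used Cox processes to prove a minimax lower bound for Hölder pair correlation functions, without isotropy. We know of no minimax theory for $N\ge3$.

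The duality in Section 2 is the usual one for linear functionals (Donoho and Liu (1991)), and the norm in (C2) is of the type used by Barron (1993). The function $m$ below is a Bessel function of matrix argument (Herz (1955)). Duistermaat, Kolk and Varadarajan (1983) applied stationary phase to such integrals, and (3.2) is an explicit instance of a normal form of Duistermaat (1983).

Schoenberg (1938) showed that isotropy makes a covariance function regular away from the origin. Bourgain (1986) proved a smoothing property for averages over simplices with at most $d$ vertices. Section 4 includes $d+1$ vertices. It borrows the iterated convolution argument of Ricci and Stein (1988) and Christ et al. (1999). Its viewpoint, that invariance under subgroups forces regularity of matrix coefficients, appears in Lafforgue (2008).

## 2. Minimax MSE for the N-point Function

### 2.1. The estimator

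Define
$$m(k)=\int e^{ik\cdot Ov}\,dO,\qquad k\in\mathbb R^{dq}.$$
By isotropy, $f(v)=\int m\,dB_N$. Frequencies at which $|m|/w$ is small can therefore be dropped with little bias. For $\tau>0$ let
$$m_\tau=m\Big(1-\frac{\tau w}{|m|}\Big)_+,\qquad J(\tau)=\int|m_\tau|^2\,dk,\qquad r(n)=\inf_{\tau>0}\Big\{\tau^2+\frac{J(\tau)}n\Big\}.\tag{2.1}$$
The function $J$ is nonincreasing, with $J(1)=0$ and $J(1/2)>0$. Hence $c/n\le r(n)\le1$.

Fix a real $\chi\in C_c^\infty(\mathbb R^{dq})$ equal to one on the orbit $\{Ov\}$, and write $\chi(u)=\int e^{ik\cdot u}\psi(k)\,dk$. When $J(\tau)<\infty$, take the weight
$$K^\tau(u)=\chi(u)\,(2\pi)^{-dq}\int m_\tau(k)e^{-ik\cdot u}\,dk,$$
with the integral in the $L^2$ sense. Then $\|K^\tau\|_2^2\le CJ(\tau)$. Since $\chi=1$ on the orbit, $m(k)=\int m(k+k')\psi(k')\,dk'$. Using $|m-m_\tau|\le\tau w$ and $w(k+k')\le w(k)w(k')$, we get
$$\Big|\int K^\tau(u)e^{ik\cdot u}du-m(k)\Big|=\Big|\int(m_\tau-m)(k+k')\psi(k')\,dk'\Big|\le C\tau w(k).\tag{2.2}$$
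By (C2) the bias is at most $C\tau$. With (1.1), the MSE of $\hat f_{K^\tau}$ is at most $C\{\tau^2+J(\tau)/n\}$.

The same bound holds for every subconfiguration $(v_i)_{i\in I}$. Fix $i_0\in I$ and push $K^\tau(u)\,du$ forward under $u\mapsto(u_i-u_{i_0})_{i\in I\setminus\{i_0\}}$, where $u_0=0$. The support is bounded, so the $L^2$ norm grows by at most a constant factor. The required version of (2.2) is its restriction to a subspace.

Now truncate all these estimates to $[0,A]$, and $\hat\lambda$ to $[1/A,A]$. On these ranges $g$ and $\zeta$ are Lipschitz functions of the estimated quantities. Their plug-in estimators therefore obey the same MSE bound.

### 2.2. Least favorable cluster processes

We construct two Cox processes that agree at all orders below $N$, differ by at least $c\sqrt{r(n)}$ at $v$, and cannot be told apart reliably.

*The frequency distribution.* Put $\tau=\sqrt{r(n)}/2$. By (2.1), $J(\tau)\ge3n\tau^2$. Choose $R$ so that $b_0=|m_\tau|1\{|k|\le R\}$ satisfies $\|b_0\|_2^2\ge n\tau^2$. Since $\int|m|b_0=\|b_0\|_2^2+\tau\int wb_0$, the rotation-invariant function $b=\tau b_0/\int|m|b_0$ satisfies
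$$\int wb\le1,\qquad \int b^2\le\frac1n,\qquad\int|m|b=\tau.\tag{2.3}$$

*The clusters.* Let $\eta$ be a smooth probability density supported in a small ball about $0\in\mathbb R^d$. Set
$$\omega(O)=\int\prod_{i=0}^q\eta(y+Ov_i-v_i)\,dy,\qquad \tilde m(k)=\int e^{ik\cdot Ov}\omega(O)\,dO,$$
and $\theta(k)=-\arg\tilde m(k)$. The function $\omega$ is continuous, nonnegative and positive at the identity.

A cluster has intensity
$$\Lambda^0(x)=\sum_{i=0}^q\eta(x-v_i)\{1+\sigma_iz_i(x)\}.$$
Its ingredients are drawn as follows.

- With probability $1-\int b$, all the $z_i$ vanish.
- Otherwise, draw $k=(k_1,\dots,k_q)$ with density proportional to $b$ and set $k_0=-\sum_{i\ge1}k_i$. Take $z_i(x)=\frac12\cos(k_i\cdot x+\theta_i)$, with phases uniform subject to $\sum_i\theta_i=\theta(k)$ modulo $2\pi$.
- Independently, the signs $\sigma_i$ are uniform subject to $\prod_i\sigma_i=\pm1$.

Let $X_\pm$ be the Cox process with intensity $\sum_j\Lambda_j^0(\gamma_jx)$. Here the $\gamma_j$ form a Poisson process on $G$ with intensity $d\gamma$, and the $\Lambda^0_j$ are independent copies of $\Lambda^0$. Both processes are $G$-invariant with $\lambda=N$. Their factorial cumulant densities are
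$$\mathsf E\int_G\prod_{l=1}^j\Lambda^0(\gamma x_l)\,d\gamma.\tag{2.4}$$

These densities are bounded and vanish beyond a fixed diameter, which gives (C1). Now fix the cluster and $O$, and set $x_1=0$. The integral over $y$ in (2.4) is a bounded number of terms $e^{i\kappa\cdot u}\Phi(u)$, with $|\kappa|\le C|k|$ and $\Phi$ in a bounded subset of $C_c^\infty$. Each has norm at most $Cw(k)$ in the sense of (C2), so by (2.3) the cumulant densities have bounded norm. Product densities are sums of products of cumulant densities, and $w$ is submultiplicative. Thus $X_\pm\in\mathcal S_\beta(A_0)$. This argument used only $\int wb\le1$.

*The separation.* Any $N-1$ of the signs are independent and uniform. The two processes therefore have the same product densities below order $N$. At order $N$, only the terms of (2.4) that contain every $\sigma_i$ differ. Averaging over the phases gives
$$f_+(u)-f_-(u)=2^{2-2N}\sum_\pi\int b(k)\int_G\cos\Big(\sum_ik_i\cdot Ou_{\pi(i)}+\theta(k)\Big)\prod_i\eta(\gamma u_{\pi(i)}-v_i)\,d\gamma\,dk,\tag{2.5}$$
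where $\pi$ runs over permutations of $\{0,\dots,q\}$.

Take $u=v$. If the support of $\eta$ is small enough, a permutation contributes only when it is induced by a motion of $v$ onto itself. By invariance of $d\gamma$, it then contributes the same amount as the identity, namely $\int b|\tilde m|$. Also $\int\tilde m(Uk)\,dU=m(k)\int\omega$, and $b$ is rotation invariant. Therefore
$$f_+(v)-f_-(v)\ge c\int b|m|=c\tau.\tag{2.6}$$
The differences in $g(v)$ and $\zeta(v)$ equal this difference divided by $\lambda^N$.

*The information.* For every cluster whose support can meet $W$, reveal its motion $\gamma_j$, all its points, and the index $i$ of the summand that produced each point. This can only make testing easier.

Let $L_\pm$ be the densities of one labeled cluster, relative to the law $\mathsf P_0$ under which all $z_i=0$. Write $\nu_i(dx)=\eta(x-v_i)\,dx$, and let $S$ be the number of points. Given $z$ and $\sigma$, the density is
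$$L_{z,\sigma}=\prod_ie^{-\sigma_i\int z_id\nu_i}\prod_{x\text{ with label }i}\{1+\sigma_iz_i(x)\}\ \ge\ e^{-N/2}2^{-S}.$$
Hence the squared Hellinger distance satisfies $\mathcal H^2\le C\,\mathsf E_0[2^S(L_+-L_-)^2]$. With the signs now independent and uniform,
$$L_+-L_-=2\int b(k)\,\mathsf E_{\theta,\sigma}\Big[L_{z,\sigma}\prod_i\sigma_i\Big]dk.$$

Put $a_i=\int z_i\,d\nu_i$, $a_i'=\int z_i'\,d\nu_i$ and $c_i=2\int z_iz_i'\,d\nu_i$. The Poisson generating functional gives
$$\mathsf E_0[2^SL_{z,\sigma}L_{z',\sigma'}]=\prod_i\exp(1+\sigma_ia_i+\sigma_i'a_i'+\sigma_i\sigma_i'c_i).$$
Multiplying the $i$th factor by $\sigma_i\sigma_i'$ and averaging over these signs gives
$$e\,(\cosh a_i\cosh a_i'\sinh c_i+\sinh a_i\sinh a_i'\cosh c_i).$$
Since $\eta$ is smooth, the modulus of this expression is at most
$$C(|c_i|+|a_ia_i'|)\le C\big\{\langle k_i-k_i'\rangle^{-d-1}+\langle k_i+k_i'\rangle^{-d-1}\big\}.$$
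Use this bound for $i\ge1$, and a constant bound for $i=0$. Schur's test then gives $\mathcal H^2\le C\int b^2\le C/n$.

The number of revealed clusters is Poisson with mean at most $Cn$. The Hellinger affinity of the two experiments is thus at least $\exp(-Cn\mathcal H^2)\ge c$. Le Cam's two-point bound (Tsybakov (2009), Chapter 2) and (2.6) complete the proof of the following result.

**Theorem 1.** *Let $T$ be any of $f(v)$, $g(v)$, $\zeta(v)$. For all $d,N\ge2$, $\beta\ge0$, $A\ge A_0$ and large $n$,*
$$c\,r(n)\le\inf_{\hat T}\sup_{\mathcal S_\beta(A)}\mathsf E(\hat T-T)^2\le C\,r(n),$$
*where the infimum is over all estimators based on $X\cap W$. The estimators of Section 2.1 attain the upper bound for any $\tau$ that achieves the infimum in (2.1) within a factor of two. The lower bound already holds for the Cox processes in the class with a fixed finite range of dependence.*

## 3. Rates and Comparison with Bandwidth Selection

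### 3.1. The optimal threshold

Let $p$ be the dimension of the span of $v_1,\dots,v_q$, and put $\ell=d(q-p)$. Thus $\ell=0$ exactly when the $N$ points are affinely independent. We identify $t\in\mathbb R^p$ with $(t,0)\in\mathbb R^d$, and call $t$ *admissible* if $t\ne0$ or $\ell>0$. Define
$$D(t)=\#\{i<j\le d:t_i+t_j\ne0\},$$
$$V(t)=\ell+\#\{\text{distinct nonzero values of }|t_j|\}+\#\{i<j\le p:t_i\ne t_j\},$$
and
$$a=a(\beta)=\min_{t\text{ admissible}}\frac{D(t)+2\beta}{D(t)+2\beta+V(t)}.\tag{3.1}$$
This is a minimum over finitely many pairs $(D,V)$, each with $V\ge1$. Let $D_0$ and $V_0$ be the least value of $D$ and the greatest value of $V$ over admissible $t$. We show that $r(n)$ is $n^{-a}$ up to logarithms.

*Coordinates.* Rotate $v$ so that it spans $\mathbb R^p$. The linear map $k\mapsto M=\sum_{i\ge1}k_iv_i^{\mathsf T}\in\mathbb R^{d\times p}$ is onto. Complete it to linear coordinates $k=(M,z)$, with $z\in\mathbb R^\ell$. Then $m$ depends only on $M$, and is invariant under $M\mapsto UMU'$ for $U\in SO(d)$, $U'\in SO(p)$.

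These transformations reduce $M$ to $\mathrm{diag}(s)$ with $s\in\mathbb R^p$, and then $m=\int\exp(i\sum_js_jO_{jj})\,dO$. For invariant integrands, $dM$ is proportional to $\Delta(s)\,ds$, where
$$\Delta(s)=\prod_{j\le p}|s_j|^{d-p}\prod_{i<j\le p}|s_i^2-s_j^2|$$
is the Jacobian of the singular value decomposition.

*An envelope for $m$.* A rotation without the eigenvalue $-1$ is $O=e^Z$ for a unique skew matrix $Z$ with $\|Z\|<\pi$. The matrix $Y=\sinh(Z/2)$ gives a smooth chart onto the skew matrices of norm less than one. Since $(O+O^{\mathsf T})/2=I+2Y^2$, the phase is exactly quadratic in this chart:
$$\sum_jt_jO_{jj}=\sum_jt_j-2\sum_{i<j\le d}(t_i+t_j)Y_{ij}^2.\tag{3.2}$$

For any $O$, the average of $\det(I+\mathrm{diag}(\varepsilon)O)$ over $\varepsilon\in\{\pm1\}^d$ is one. So some $\mathrm{diag}(\varepsilon)O$ lacks the eigenvalue $-1$, and is then a rotation. The translates of our chart by diagonal sign matrices therefore cover $SO(d)$.

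Take a partition of unity for this cover. In each chart, integrate by parts once in every $Y_{ij}$, using $|\int_0^ye^{i\kappa x^2}dx|\le C\langle\kappa\rangle^{-1/2}$ for $|y|\le1$. This gives
$$|m(k)|\le C\max_\varepsilon\Gamma(\varepsilon s)^{-1/2},\qquad\Gamma(t)=\prod_{i<j\le d}\langle t_i+t_j\rangle,\tag{3.3}$$
where $\varepsilon s$ is the componentwise product.

*The upper bound.* Write $x=(t,z)$. The weight $\Delta$ is invariant under sign changes, and $\Delta(t)\le\Gamma(t)\prod_{i<j\le p}\langle t_i-t_j\rangle$. Hence
$$J(\tau)\le C\int1\big\{\Gamma(t)\langle x\rangle^{2\beta}\le C\tau^{-2}\big\}\prod_{i<j\le p}\langle t_i-t_j\rangle\,dx.\tag{3.4}$$

Consider the linear forms $t_i$, $t_i\pm t_j$ and the coordinates of $z$. Given $x$, choose $l_1,\dots,l_{p+\ell}$ successively, each minimizing $|l(x)|$ among the forms outside the span of its predecessors. This splits the space into finitely many regions, and we work in one of them.

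Put $y_0=1$, $y_j=\langle l_j(x)\rangle$ and $R_j=y_j/y_{j-1}\ge1$. Let $U_j$ be the subspace $\{l_1=\dots=l_{j-1}=0\}$. If a form $l$ first enters the span at step $j$, then $y_j\le\langle l(x)\rangle\le Cy_j$. Thus $\langle l(x)\rangle$ is comparable to the product of those $R_i$ for which $l$ does not vanish identically on $U_i$.

Let $t^i$ be the $t$-component of a generic point of $U_i$. It is admissible, and $\dim U_i$ is at most $\ell$ plus the number of distinct nonzero $|t^i_j|$. Since $\prod_jy_j=\prod_iR_i^{\dim U_i}$, we obtain
$$\Gamma(t)\asymp\prod_iR_i^{D(t^i)},\qquad\langle x\rangle\asymp\prod_iR_i,\qquad\prod_jy_j\prod_{i<j\le p}\langle t_i-t_j\rangle\le C\prod_iR_i^{V(t^i)}.\tag{3.5}$$
In particular, (3.3) implies
$$|m(k)|\le C\langle k\rangle^{-D_0/2}.\tag{3.6}$$

Suppose $a>0$. By (3.1), $V\le(1/a-1)(D+2\beta)$ at every admissible point. By (3.5), the integrand in (3.4) is then at most $C\tau^{-2(1/a-1)}/\prod_jy_j$, and it vanishes unless every $y_j\le C\tau^{-C}$. Integrating in the coordinates $l_j$ gives, for $\tau\le1$,
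$$J(\tau)\le C\tau^{-2(1/a-1)}\{\log(2/\tau)\}^{p+\ell}.$$
So $\tau=n^{-a/2}$ gives $\tau^2+J(\tau)/n\le Cn^{-a}(\log n)^{p+\ell}$. This also holds when $a=0$, since $J(1)=0$.

*The lower bound.* Fix an admissible $t$, with values $D$ and $V$. Let $U\subset\mathbb R^p$ be the subspace defined by those forms $t_i$, $t_i\pm t_j$ that vanish at $t$. Its dimension is the number of distinct nonzero $|t_j|$. Let $\mathcal T$ be a compact neighborhood of $t$ in $U$ on which none of the other forms vanishes. For large $R$, let $\Sigma_R$ be the set of $k=(M,z)$ such that $|z|\le R$ and $M$ reduces to $\mathrm{diag}(Rt')$ for some $t'\in\mathcal T$.

Take a smooth $\psi_0\ge0$ on $SO(d)$, compactly supported in the chart (3.2) and positive at the identity. Apply stationary phase in the $D$ variables $Y_{ij}$ with $t_i+t_j\ne0$. Uniformly in $t'\in\mathcal T$,
$$\Big|\int\exp\Big(iR\sum_jt_j'O_{jj}\Big)\psi_0(O)\,dO\Big|\ge cR^{-D/2}.$$

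The phase depends on $O$ only through $Ov$. We may therefore average $\psi_0$ over the stabilizer of $v$, and extend the resulting function of $Ov$ to an element of $C_c^\infty(\mathbb R^{dq})$. Fourier inversion and the invariance of $m$ give
$$\int|m(k^0+k)|\Psi(k)\,dk\ge cR^{-D/2}\quad\text{for all }k^0\in\Sigma_R,\tag{3.7}$$
where $\Psi(k)=\langle k\rangle^{-dq-\beta-d^2}$.

Take $\tau=c'R^{-D/2-\beta}$ with $c'$ small. Since $\int w(k^0+k)\Psi(k)\,dk\le CR^\beta$, (3.7) remains true for $m_\tau$, with $c$ halved. By the Cauchy–Schwarz inequality,
$$\int|m_\tau(k^0+k)|^2\Psi(k)\,dk\ge cR^{-D}.$$

Integrating $\Delta$ over a neighborhood of $R\mathcal T$ shows that the unit neighborhood of $\Sigma_R$ has volume at least $cR^{D+V}$. So $\Sigma_R$ contains at least $cR^{D+V}$ points that are $1$-separated. The translates of $\Psi$ by these points have bounded sum. Adding the last inequality over them gives $J(\tau)\ge cR^V$.

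By monotonicity, $r(n)\ge\min\{\tau^2,J(\tau)/n\}$. Take $t$ to be a minimizer in (3.1), and $R$ a large multiple of $n^{1/(D+2\beta+V)}$. Then $r(n)\ge cn^{-a}$.

Finally, $D(t)=0$ forces $t=0$ when $d\ge3$, and $t_2=-t_1$ when $d=2$. We have proved the following.

**Theorem 2.** *With $a$ as in (3.1), for large $n$,*
$$cn^{-a}\le r(n)\le Cn^{-a}(\log n)^{p+\ell},$$
*and the threshold $\tau=n^{-a/2}$ achieves the upper bound. The exponent $a$ is zero if and only if $\beta=0$ and either the $N$ points are affinely dependent or $(d,N)=(2,3)$.*

### 3.2. A data-driven threshold

The method of Lepski (1990) removes the need to know $\beta$. Fix $\beta_-<\beta_+$ with $a(\beta_-)>0$. For each $\beta_j=\beta_-+j/\log n\le\beta_+$, let $\hat f_j$ be the estimator tuned to $\beta_j$ as in Theorem 2. Put $\delta_j=n^{-a(\beta_j)/2}(\log n)^{p+\ell+1}$. Let $\hat\jmath$ be the largest $j$ such that $|\hat f_j-\hat f_i|\le2\delta_i$ for all $i\le j$.

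Suppose $X\in\mathcal S_\beta(A)$, and let $j^*$ be the last index with $\beta_{j^*}\le\beta$. The classes are nested, and our upper bounds are uniform on $[\beta_-,\beta_+]$. By Chebyshev's inequality, $|\hat f_i-f(v)|\le\delta_i$ for all $i\le j^*$, except with probability $O(1/\log n)$. The $\delta_j$ decrease, so on this event $\hat\jmath\ge j^*$ and $|\hat f_{\hat\jmath}-f(v)|\le3\delta_{j^*}$. Since $a$ is Lipschitz in $\beta$, we get the following.

**Corollary 1.** *If $a(\beta_-)>0$, then $|\hat f_{\hat\jmath}-f(v)|\le Cn^{-a(\beta)/2}(\log n)^{p+\ell+1}$ with probability tending to one, uniformly over $\beta\in[\beta_-,\beta_+]$ and $\mathcal S_\beta(A)$.*

### 3.3. The cost of a single bandwidth

Let $\varphi$ be a bounded, compactly supported kernel on $\mathbb R^{dq}$ with integral one. It may have any order. The ordinary kernel estimator with bandwidth $h\le1$ uses the weight
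$$K_h(u)=h^{-dq}\int\varphi\Big(\frac{u-Ov}h\Big)dO.$$

*Variance.* The orbit of $v$ has codimension $\ell+p(p+1)/2=V_0$. The symmetrization $H^s$ of the function $H$ in Section 1.1 thus has integral one and support of volume at most $Cnh^{V_0}$. For the unit Poisson process, the variance formula for U-statistics (Last and Penrose (2017), Chapter 12) gives
$$\mathsf{Var}\,\hat f_{K_h}\ge N!\,\|H^s\|_2^2\ge\frac c{nh^{V_0}}.$$

*Bias.* Apply (3.7) with $D=D_0$ and $|k^0|\asymp R$. The tail of $\Psi$ beyond $|k^0|/2$ is negligible, so there is a $k^*$ with $|k^*|\asymp R$ and $|m(k^*)|\ge cR^{-D_0/2}$. Construct $X_\pm$ from a rotation-invariant $b$ concentrated near the rotations of $k^*$, with $\int wb=1$. The inequality in (2.6) gives $f_+(v)-f_-(v)\ge cR^{-D_0/2-\beta}$.

By (2.5), $f_+-f_-$ is a mixture, of total mass at most $CR^{-\beta}$, of functions $e^{i\kappa\cdot u}\Phi(u)$. Here $|\kappa|\asymp R$ and $\Phi$ lies in a bounded subset of $C_c^\infty$. The Fourier transform of $K_h$ is $m(k)\,\mathcal F\varphi(hk)$. By (3.6),
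$$\Big|\int K_h(f_+-f_-)\Big|\le CR^{-D_0/2-\beta}\Big\{\sup_{|k|\ge chR}|\mathcal F\varphi(k)|+R^{-1}\Big\}.$$
Take $R$ to be a large multiple of $1/h$. By the Riemann–Lebesgue lemma, the right side is then less than half of $f_+(v)-f_-(v)$. So one of the two biases has modulus at least $ch^{D_0/2+\beta}$.

The worst-case MSE is therefore at least $c\{h^{D_0+2\beta}+1/(nh^{V_0})\}$.

Now $V(t)=V_0$ forces $|t_1|,\dots,|t_p|$ to be distinct and nonzero, and then $D(t)$ takes its greatest value. For $N\ge3$, either $t=0$ or $t=(1,-1,0,\dots,0)$ is admissible and has smaller $D$. Thus no $t$ attains both $D_0$ and $V_0$, which gives the last assertion below.

**Theorem 3.** *For any fixed kernel $\varphi$ as above, $A\ge A_0$ and large $n$,*
$$\inf_{0<h\le1}\ \sup_{\mathcal S_\beta(A)}\mathsf E\{\hat f_{K_h}-f(v)\}^2\ge cn^{-a_0},\qquad a_0=\frac{D_0+2\beta}{D_0+2\beta+V_0}.$$
*If $N\ge3$ and $a>0$, then $a_0<a$.*

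Table 1 lists the main cases. The three terms in its last row come from $t=(1,1,-1)$, $(1,-1,2)$ and $(1,2,3)$. The four-point rate changes regime at $\beta=1/4$ and at $\beta=3/2$.

**Table 1.** MSE exponents for affinely independent points.

| $d$ | $N$ | Minimax exponent $a$ | Single-bandwidth limit $a_0$ |
|---|---|---|---|
| 2 | 2 | $\frac{1+2\beta}{2+2\beta}$ | $\frac{1+2\beta}{2+2\beta}$ |
| 2 | 3 | $\min\{\frac{2\beta}{2+2\beta},\frac{1+2\beta}{4+2\beta}\}$ | $\frac{2\beta}{3+2\beta}$ |
| 3 | 2 | $\frac{2+2\beta}{3+2\beta}$ | $\frac{2+2\beta}{3+2\beta}$ |
| 3 | 3 | $\frac{3+2\beta}{6+2\beta}$ | $\frac{2+2\beta}{5+2\beta}$ |
| 3 | 4 | $\min\{\frac{1+2\beta}{4+2\beta},\frac{2+2\beta}{7+2\beta},\frac{3+2\beta}{9+2\beta}\}$ | $\frac{1+2\beta}{7+2\beta}$ |

## 4. Application to General Cox Processes

Let $\mathcal C(A)$ be the class of Cox processes that satisfy (C1) and are driven by a $G$-invariant field $\Lambda$, continuous in $2N$th mean. Then $\rho^{(j)}(x)=\mathsf E\prod_i\Lambda(x_i)$. Neither (C2) nor any modulus of continuity is assumed.

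The processes of Section 2.2 belong to $\mathcal C(A)$. By Theorems 1 and 2 with $\beta=0$, the minimax MSE stays above a positive constant if the points are affinely dependent or $(d,N)=(2,3)$. For $N=2$, Bochner's theorem gives $\mathcal C(A)\subset\mathcal S_0(A)$, so the risk decays polynomially.

It remains to treat affinely independent points with $d\ge3$. We show that $f$ is Hölder continuous near $v$, uniformly over $\mathcal C(A)$.

Complete the configuration to a nondegenerate simplex $\bar v=(v_0,\dots,v_d)$. Put $\Lambda_i=\Lambda$ for $i\le q$ and $\Lambda_i=1$ for $i>q$. For $u$ near $\bar v$, let $\varrho(u)=\mathsf E\prod_{i=0}^d\Lambda_i(u_i)$.

Fix a pair $I$ of vertices. Let $\mathsf H\cong SO(d-1)$ be the group of motions fixing the two points $u_i$, $i\in I$. Let $\mathsf H'\cong SO(2)$ be the group fixing the other $d-1$ points.

*The two groups generate $G$.* Let $\mathfrak g$ be the Lie algebra they generate, and let $e$ be the direction of the edge $I$. The linear parts of $\mathfrak g$ contain $\mathfrak{so}(e^\perp)$. They also contain an element that moves $e$, because $e$ is not parallel to the opposite face. For $d\ge3$, $\mathfrak{so}(e^\perp)$ acts irreducibly on $\mathfrak{so}(d)/\mathfrak{so}(e^\perp)\cong e^\perp$. The linear parts therefore fill $\mathfrak{so}(d)$.

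The translations in $\mathfrak g$ then form a rotation-invariant subspace of $\mathbb R^d$. If it were zero, $\mathfrak g$ would be isomorphic to $\mathfrak{so}(d)$. The generated group would be compact and would fix a point. That point would lie on the line through the edge and on the affine hull of the opposite face, which are disjoint. Hence $\mathfrak g$ is the Lie algebra of $G$, and $\mathsf H,\mathsf H'$ generate $G$.

*An iterated convolution is regular.* For some integer $j$, the image of the product map $(\mathsf H\times\mathsf H')^j\to G$ has positive measure. By Sard's theorem, this map is a submersion somewhere. It is analytic and its domain is connected. So at every point, some maximal minor of its Jacobian vanishes to finite order at most.

We use the following result (Christ et al. (1999), Proposition 7.2). Let $\Phi$ be a smooth map from a closed Euclidean ball into a Euclidean space of no larger dimension. Suppose that some partial derivative of some maximal minor of its Jacobian has no zero on the ball. Then the image under $\Phi$ of a smooth density compactly supported in the ball has a density $F$ with $\|F(\cdot+y)-F\|_1\le C|y|^\delta$. The constants $C$ and $\delta>0$ are uniform under small $C^\infty$ perturbations of $\Phi$.

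Let $\nu$ be the image of Haar probability measure under the product map. Let $\kappa$ be a smooth radial probability density on the unit ball of $\mathbb R^d$. Regard its rescaling $\kappa_h$ to radius $h$ as a measure on the translations in $G$. A finite partition of unity gives
$$\|\nu-\kappa_h*\nu\|_{TV}\le Ch^\delta.\tag{4.1}$$
The two subgroups vary smoothly with $u$, by conjugation. Hence (4.1) holds uniformly for $u$ near $\bar v$.

*Moving one edge changes $\varrho$ little.* Consider the closed span in $L^2$ of the products of at most $N$ values of $\Lambda$. The rule $\pi(\gamma)\prod\Lambda(x_i)=\prod\Lambda(\gamma x_i)$ defines a continuous unitary representation of $G$ on this space. Let $P$ and $P'$ be the averages of $\pi$ over $\mathsf H$ and $\mathsf H'$. They are orthogonal projections, and $(PP')^j=\pi(\nu)$.

The operator $Q=1-\pi(\kappa_h)$ is self-adjoint with norm at most two. It commutes with every $\pi(\gamma)$, because $\kappa$ is radial. Consequently, by (4.1),
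$$\|QP'P\|^{2j}=\|(Q^2PP'P)^j\|=\|Q^{2j}(PP')^jP\|\le2^{2j-1}\|Q\,\pi(\nu)\|\le Ch^\delta.$$

The variables $F=\prod_{i\in I}\Lambda_i(u_i)$ and $F'=\prod_{i\notin I}\Lambda_i(u_i)$ have bounded norms and satisfy $PF=F$, $P'F'=F'$. Let $y1_I$ denote the displacement of the two vertices in $I$ by $y$. Then
$$\Big|\varrho(u)-\int\varrho(u+hy1_I)\kappa(y)\,dy\Big|=|\mathsf E[(QF)F']|\le C\|QP'P\|\le Ch^{\delta/(2j)}.\tag{4.2}$$

*Hölder continuity.* Apply (4.2) to every pair $I$ in turn. For some $\delta'>0$, all small $h$, and all $u$ in a smaller neighborhood of $\bar v$,
$$|\varrho(u)-\mathsf E\varrho(u+hY)|\le Ch^{\delta'},\qquad Y=\sum_IY_I1_I,$$
where the $Y_I$ are independent with density $\kappa$.

The indicator vectors of pairs span $\mathbb R^{d+1}$, so $Y$ has a smooth, compactly supported density. Since $\varrho$ is bounded, $u\mapsto\mathsf E\varrho(u+hY)$ is Lipschitz with constant $C/h$. Thus
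$$|\varrho(u)-\varrho(u')|\le C\big(h^{\delta'}+|u-u'|/h\big).$$
Optimizing over $h$ gives Hölder continuity with exponent $\alpha=\delta'/(1+\delta')$.

The estimator $\hat f_{K_h}$ now has bias at most $Ch^\alpha$. By (1.1), its variance is at most $C/(nh^{dq})$. The choice $h=n^{-1/(2\alpha+dq)}$ gives a polynomial rate. Subconfigurations are again affinely independent, so the truncated plug-in estimators of $g(v)$ and $\zeta(v)$ also converge polynomially. This proves our last result.

**Theorem 4.** *Let $d,N\ge2$ and $A\ge A_0$, and let $T$ be any of $f(v)$, $g(v)$, $\zeta(v)$. Put $\mathcal R_n=\inf_{\hat T}\sup_{\mathcal C(A)}\mathsf E(\hat T-T)^2$.*

*(i) If $v_0,\dots,v_q$ are affinely independent and $(d,N)\ne(2,3)$, then $\mathcal R_n\le Cn^{-\epsilon}$ for some $\epsilon=\epsilon(d,v)>0$.*

*(ii) Otherwise $\mathcal R_n\ge c>0$, however large $n$ is.*

## 5. Conclusion

On the classes $\mathcal S_\beta(A)$, optimal smoothing at any order reduces to the one-parameter problem (2.1). The parameter is a threshold on $|m|/w$. A single bandwidth is inefficient for $N\ge3$ because $m$ decays slowly along thin sets of frequencies, and it cannot retain those sets without also retaining the noise in all other directions.

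Several questions remain. The exponent in Theorem 4(i) is not claimed to be sharp, and we do not know the minimax rate over $\mathcal C(A)$ in that case for $N\ge3$. We have not found optimal constants or studied finite-sample performance. Condition (C1) excludes pure power-law clustering, which is unbounded at short range and can be non-integrable at long range.
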